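# Convergence on All Events for Distributions-Based Data-Consistent Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergstrom, Butler, and Wildey approximate the solution of a data-consistent inverse problem by fitting weights to $p$ points of the data space and sharing each weight among the parameter samples in a bin. Their convergence theorem is qualitative, takes an iterated limit, and treats the observed distribution as known. We prove a finite-sample theorem for the same quadratic program, with no added penalty or constraint, when the $p$ points are predicted samples. Under predictability alone, the program fits the observations with error $O((\log p)^{d-1}/p)$ in dimension $d$. If the predicted density is locally bounded, the estimated probability of every event converges as $p\to\infty$, uniformly over all numbers $n,m\ge p$ of model evaluations and observations. For bounded densities we give error bounds, which reach the optimal order $n^{-1/2}$ in every dimension without any binning. A counterexample shows that the earlier theorem fails for arbitrary bins, and we identify the missing condition.

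## 1. Introduction

Variation in the output of an experiment often reflects variation in parameters that cannot be measured directly. Data-consistent inversion (DCI) describes these parameters by a probability measure whose push-forward through the model is the observed distribution. An initial measure selects one such solution, called the updated measure [3]. We study how accurately it can be recovered by reweighting finitely many model evaluations to fit finitely many observations.

### 1.1. Comparison to related work

Amaral, Allaire, and Willcox [2] choose weights that minimize the $L^2$ distance between distribution functions. Bergstrom, Butler, and Wildey [1] combine this quadratic program (QP) with binning. Their main theorem [1, Section 4.2] lets the number of samples and then the number of bins tend to infinity. It asserts weak convergence in the data space, and convergence on parameter events whose images are continuity sets of positive observed probability. It gives no rate. It also does not cover the unbinned, or naïve, method, whose weights are visibly irregular in their experiments.

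A good fit in the data space does not by itself prevent the weights from concentrating on a few samples. Analyses of related programs impose a bound on the weights as a constraint [5], or assume one to obtain the rate $n^{-1/2}$ [4]. Reygner and Touboul [6] use a Wasserstein criterion instead, for which the weights are explicit. We prove the required bound for the minimizer of the original QP.

The data-space problem is one of quadrature. For mixed smoothness one, Neumayer, Schäfer, and Ullrich [7] construct positive weights with error $O((\log p)^d/p)$ on uniform random nodes of the torus. Hayakawa [8] treats general kernels and distributions, with slower rates under polynomial spectral decay. The order $(\log p)^{d-1}/p$ is known for square-integrable densities when the nodes can be chosen and the weights may be signed [9, Theorem 6.6]. Smirnov and Vershynin [10] match two samples to order $(\log p)^{2d}/p$, in the stronger supremum norm, by discarding points from both. Here the nodes are given, the distribution is arbitrary, and the observations cannot be altered.

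### 1.2. Contributions

The main result, Theorem 4.6, concerns bins represented by predicted samples. It improves the theorem of [1] in four ways.

- It covers every measurable parameter event.
- It allows any joint growth of the numbers of bins and samples, including the naïve method.
- It allows an empirical observed distribution, with as few observations as bins.
- It gives finite-sample error bounds.

The central estimate is that the QP weights satisfy $\mathbb E\sum_k w_k^2=O(1/p)$, as exact importance weights do. Some restriction on the bins is unavoidable, because the parameter-space assertion of [1] is false in its stated generality. For deterministic bins we give a necessary and sufficient condition for convergence on all events.

### 1.3. Organization

Section 2 fixes the setting. Section 3 describes the method and the counterexample. The results are stated in Section 4 and proved in the appendices. Section 5 concludes.

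## 2. Data-Consistent Inversion

### 2.1. Terminology and notation

Let $P_{\rm init}$ be a probability measure on a measurable space $(\Lambda,\mathcal B_\Lambda)$, and let $Q:\Lambda\to\mathcal D$ be measurable. As in [1], the data space is scaled so that $\mathcal D\subset[0,1]^d$. We write $\mu=P_{\rm init}\circ Q^{-1}$ for the predicted measure and $\nu$ for the observed measure.

For a finite signed measure $\eta$, put $\eta(h)=\int h\,d\eta$ and $F_\eta(x)=\eta\{q:q\preceq x\}$, with the componentwise order. The norm $\|F_\eta\|$ is that of $L^2([0,1]^d)$, and $|v|$ is the Euclidean norm of a vector. For functions and measures on $\mathbb R^d$ we use the mixed Sobolev norms
$$\|h\|_{(s)}^2=\int|\hat h(\xi)|^2\prod_{j=1}^d(1+\xi_j^2)^s\,d\xi .$$
Finally, $\rho_p=(\log p)^{d-1}/p$.

### 2.2. The updated measure

**Assumption 2.1** (Predictability). There is a constant $C_0$ such that $\nu\le C_0\mu$.

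For $A\in\mathcal B_\Lambda$, let $g_A(q)=P_{\rm init}(A\mid Q=q)\in[0,1]$. The updated measure is
$$P_{\rm up}(A)=\int_A\frac{d\nu}{d\mu}\circ Q\;dP_{\rm init}=\nu(g_A).$$
When densities exist, this is the solution used in [1, 3]. In the parameter space we need one further condition.

**Assumption 2.2** (Local boundedness). The measure $\mu$ has a Lebesgue density $\pi_{\rm pred}$, and $\nu$-almost every point has a neighborhood on which $\pi_{\rm pred}$ is essentially bounded.

No continuity, lower bound, or regularity of the support is assumed for either density.

## 3. Empirical Distributions and Optimal Weights

### 3.1. Weights on the data space

Let $\lambda^1,\dots,\lambda^n$ be iid from $P_{\rm init}$, with outputs $q^i=Q(\lambda^i)$. Let $\nu_m$ be the empirical measure of $m$ iid observations from $\nu$, independent of the $\lambda^i$. We allow $m=\infty$, meaning $\nu_m=\nu$.

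Given representative points $c^1,\dots,c^p$, put $\nu_w=\sum_kw_k\delta_{c^k}$. Throughout, $w$ is a measurably chosen solution of
$$\text{minimize }\ \|F_{\nu_w}-F_{\nu_m}\|^2\quad\text{subject to}\quad w_k\ge0,\quad\sum_kw_k=1.\tag{3.1}$$
This is the QP of [1, 2], with the weights divided by $p$.

### 3.2. Binning approach

Partition the sample indices into nonempty bins $I_1,\dots,I_p$ of sizes $n_1,\dots,n_p$. The estimate of the updated measure is
$$\widehat P(A)=\sum_{k=1}^p\frac{w_k}{n_k}\sum_{i\in I_k}1_A(\lambda^i).$$
Its push-forward under the map that sends bin $k$ to $c^k$ is $\nu_w$. In [1], the bins come from cells $\mathcal C^k\ni c^k$ that partition $\mathcal D$, through $I_k=\{i:q^i\in\mathcal C^k\}$.

### 3.3. An illustrative counterexample

Let $P_{\rm init}$ be uniform on $[0,1]^2$, let $Q(\lambda)=\lambda_1$, and take $\nu=\mu$ and $m=\infty$. Then $P_{\rm up}=P_{\rm init}$.

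For $N\ge3$, divide $[0,1]$ into $N$ equal intervals. Split each into a short initial cell of relative length $2^{-N}$ and a long cell. Represent the $p=2N$ cells by their midpoints, which are equally spaced at distance $1/p$. The optimal $F_{\nu_w}$ equals $(c^k+c^{k+1})/2$ on $[c^k,c^{k+1})$. Hence $w_k=1/p$ for $1<k<p$, and $\nu_w\to\nu$ weakly.

Let $B$ be the union, over all $N\ge3$, of the interiors of the short cells. Its length is at most $1/4$. The event
$$A=(B\times[0,1])\cup([0,1]\times[0,1/8))$$
has $P_{\rm up}(A)\le3/8$. Its image $Q(A)=[0,1]$ is a continuity set of probability one, and all cells are continuity sets. The hypotheses of [1] therefore hold. However, as soon as every cell contains a sample,
$$\widehat P(A)\ge\frac{N-1}{2N}\longrightarrow\frac12\qquad\text{almost surely.}$$
The proof in [1] applies the law of large numbers on $Q^{-1}(Q(A))$ as though all samples in that set had the same weight. In general the set meets many bins.

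### 3.4. Construction of bins

We use *sampled representatives*: $c^k=q^k$ for $1\le k\le p$. The bins may be any measurable function of the outputs and observations such that $k\in I_k$. *Voronoi bins* assign each output to its nearest representative. When $p=n$, every bin is a singleton, and $\widehat P=\sum_iw_i\delta_{\lambda^i}$ is the naïve method of [1].

## 4. Theoretical results

We first bound the optimal value of (3.1). We then show that so close a fit forces the weights to be spread out. Convergence in the parameter space follows from these two facts.

### 4.1. Convergence in the data space

The first lemma keeps a random sum bounded in every direction by reweighting its terms. Steering against the current sum is the idea behind online thinning [12] and the self-balancing walk [11]. The rule used here preserves a Poincaré inequality, which avoids logarithmic losses.

**Lemma 4.1.** *Let $X_1,\dots,X_T$ be independent random vectors in the unit ball of a Euclidean space, and let $K=104^2$. There are weights $a_t\ge1/3$, depending on $X_1,\dots,X_T$, such that for all $t\le T$ and all fixed vectors $v$,*
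$$\mathbb E\Big\langle v,\sum_{s\le t}(a_sX_s-\mathbb EX_s)\Big\rangle^2\le K|v|^2 .$$

*Proof.* See Appendix A. ∎

Following Nikolov [13], we treat one data coordinate as time and decompose the others dyadically.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, the representatives are sampled, and $2\le p\le m\le\infty$. Then, with $C_d$ depending only on $d$,*
$$\mathbb E\|F_{\nu_w}-F_{\nu_m}\|^2\le C_dC_0^2\rho_p^2 .$$

*Proof.* See Appendix B. ∎

### 4.2. Stability of the weights

A *cutoff* is a smooth function $\chi:\mathbb R^d\to[0,1]$ with compact support in $(-\infty,1)^d$. If $\eta$ is a signed measure on $[0,1]^d$ and $h\in C_c^\infty(\mathbb R^d)$, Fubini's theorem gives the Hlawka–Zaremba identity
$$\eta(\chi h)=(-1)^d\int_{[0,1]^d}F_\eta\;\partial_1\cdots\partial_d(\chi h)\,dx .$$
By the Leibniz rule and duality,
$$|\eta(\chi h)|\le C_\chi\|F_\eta\|\,\|h\|_{(1)},\qquad\|\chi\eta\|_{(-1)}\le C_\chi\|F_\eta\|.\tag{4.1}$$

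Large weights can be detected by testing against boxes. Weights within a factor $(\log p)^{d-1}$ of $1/p$ require the following random matrix estimate.

**Lemma 4.3.** *Let $\Phi_1,\dots,\Phi_p$ be iid unit vectors in a separable real Hilbert space, and let $0<\delta\le1$. Suppose that every unit vector $f$ satisfies*
$$p\,\mathbb E\langle f,\Phi_1\rangle^2\le\tfrac1{256},\qquad p\,\mathbb E\langle f,\Phi_1\rangle^{2r}\le B\delta^r\quad(r=2,\dots,56).$$
*Then, with $C$ depending only on $B$,*
$$\mathbb E\sup_{v\in[0,1]^p}\Big(|v|^2-64\Big\|\sum_kv_k\Phi_k\Big\|^2\Big)\le Cp\,\delta^8 .$$

*Proof.* See Appendix C. ∎

**Theorem 4.4.** *In the setting of Theorem 4.2, let $\chi$ be a cutoff on whose support $\mu$ has a bounded density. Then*
$$\mathbb E\sum_{k=1}^p\chi(q^k)^2w_k^2\le\frac Cp,$$
*where $C$ depends only on $d$, $C_0$, $\chi$, and the density bound.*

*Proof.* See Appendix D. ∎

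The order is optimal, since every probability vector has $\sum_kw_k^2\ge1/p$.

### 4.3. Convergence of solutions to the inverse problem

We begin with the condition that fails in Section 3.3.

**Proposition 4.5.** *Let $\mu$ have a Lebesgue density, let $\nu\ll\mu$, and let $m=\infty$. Consider a sequence of deterministic partitions with $\mu(\mathcal C^k)>0$, maximal cell diameter tending to zero, and deterministic representatives $c^k\in\mathcal C^k$. Then*
$$\lim_{p\to\infty}\lim_{n\to\infty}\widehat P(A)=P_{\rm up}(A)\quad\text{almost surely, for each }A\in\mathcal B_\Lambda,$$
*if and only if the functions $r_p=\sum_kw_k1_{\mathcal C^k}/\mu(\mathcal C^k)$ are uniformly $\mu$-integrable.*

*Proof.* See Appendix E. ∎

Sampled representatives need no hypothesis on the weights. To state the main result, let $\bar g_k$ be the average of $g_A(q^i)$ over $i\in I_k$, and define
$$\beta(A)^2=\frac1p\,\mathbb E\sum_{k=1}^p\big(\bar g_k-g_A(q^k)\big)^2,\qquad\omega_A(t)=\inf_{h\in C_c^\infty}\big\{\|g_A-h\|_{L^2(\mu)}+t\|h\|_{(1)}\big\}.$$
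The first quantity measures variation within bins, and it vanishes for the naïve method. The second tends to zero with $t$ for every event, because $C_c^\infty$ is dense in $L^2(\mu)$.

**Theorem 4.6.** *Suppose that Assumption 2.1 holds, the representatives are sampled, and $2\le p\le\min(n,m)$, where $m=\infty$ is allowed.*

*(i) The push-forward satisfies*
$$\mathbb E\|F_{\nu_w}-F_\nu\|^2\le C_dC_0^2\rho_p^2+1/m .$$

*(ii) If Assumption 2.2 holds and Voronoi bins are used, then for every $A\in\mathcal B_\Lambda$,*
$$\lim_{p\to\infty}\ \sup_{n,m\ge p}\ \mathbb E\big|\widehat P(A)-P_{\rm up}(A)\big|=0 .$$

*(iii) Suppose that $\mu$ has a bounded density supported in $[0,a]^d$ for some $a<1$, and that every bin contains at least $n_{\min}$ samples. Then for every $A\in\mathcal B_\Lambda$,*
$$\mathbb E\big|\widehat P(A)-P_{\rm up}(A)\big|\le C\Big(\frac1{\sqrt{p\,n_{\min}}}+\frac1{\sqrt m}+\beta(A)+\omega_A(\rho_p)\Big),$$
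*where $C$ depends only on $d$, $a$, $C_0$, and the density bound.*

*Proof.* See Appendix F. ∎

The condition $a<1$ is met by slightly enlarging the bounding box used in the QP.

**Corollary 4.7.** *In part (iii), take $p=n\le m$. Suppose that $g_A$ agrees $\mu$-almost everywhere with a function $g$ such that $\|g\|_{(s)}<\infty$, where $0<s\le1$. Then*
$$\mathbb E\big|\widehat P(A)-P_{\rm up}(A)\big|\le C\big(n^{-1/2}+\|g\|_{(s)}\,\rho_n^s\big).$$
*In particular, the naïve method has error $O(n^{-1/2})$ in every dimension when $s>1/2$.*

*Proof.* Let $\hat h$ be the restriction of $\hat g$ to $\{\prod_j(1+\xi_j^2)\le t^{-2}\}$. Then $\|g-h\|_{(0)}\le t^s\|g\|_{(s)}$ and $\|h\|_{(1)}\le t^{s-1}\|g\|_{(s)}$. Approximate $h$ in $\|\cdot\|_{(1)}$ by functions in $C_c^\infty$. Since the density is bounded, this gives $\omega_A(t)\le Ct^s\|g\|_{(s)}$. ∎

No method that sees only the samples can improve uniformly on $n^{-1/2}$. Indeed, when $A$ is independent of $Q$, the task is to estimate a Bernoulli mean from $n$ draws.

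## 5. Conclusions

With sampled representatives, the QP controls its own weights and recovers the updated probability of every event. Binning reduces the size of the QP, but convergence does not require it, and badly chosen bins can prevent convergence.

The convergence in Theorem 4.6 is in mean, for each fixed event. We have not determined whether it holds almost surely or whether Assumption 2.2 can be removed. Representatives produced by $K$-means are also not covered, because the proof uses independence.

## Appendix A. Proof of Lemma 4.1

Put $\gamma=1/104$, so that $K=\gamma^{-2}$, and let $\zeta(y)=(y+\sqrt{y^2+4})/2$. This function increases from $0$ to $\infty$ and satisfies $\zeta-1/\zeta=y$. Hence $\zeta'=1/(1+\zeta^{-2})\le1$, and
$$(1+\zeta)^2/\zeta'\le2(\zeta+1/\zeta)^2=2(y^2+4).\tag{A.1}$$

Let $U_1,\dots,U_T$ be iid uniform on $[0,1]$, independent of the $X_t$. Starting from $S_0=0$, we construct centered square-integrable vectors $S_t$, depending on $(X_s,U_s)_{s\le t}$, such that
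$$\operatorname{Var}F(S_t)\le K\,\mathbb E|\nabla F(S_t)|^2\tag{A.2}$$
for every $C^1$ function $F$ with bounded gradient.

Suppose that $S=S_{t-1}$ has these properties. For $|x|\le1$, define the deterministic number $b(x)$ by
$$\mathbb E\,\zeta(Y_x)=2,\qquad Y_x=b(x)-\gamma\langle S,x\rangle .$$
It is unique and continuous in $x$. By (A.2), $\operatorname{Var}Y_x\le1$, so $|\zeta(b(x))-2|\le1$. Thus $0\le b(x)\le8/3$ and $\mathbb EY_x^2\le9$. By (A.1),
$$\mathbb E\big[(1+\zeta(Y_x))^2/\zeta'(Y_x)\big]\le26.\tag{A.3}$$
Set
$$\tilde a_t=U_t^2\big(1+\zeta(Y_{X_t})\big),\qquad S_t=S+\tilde a_tX_t-\mathbb EX_t .$$
Since $\mathbb E[\tilde a_t\mid X_t]=1$, the vector $S_t$ is centered. Translations preserve (A.2), so it suffices to verify that inequality for $S+\tilde a_tX_t$.

Fix $(x,u)$, and put $W=S+u^2(1+\zeta(Y_x))x$. Define
$$M(x,u)=\mathbb EF(W),\qquad J(x,u)=\mathbb E\big[\zeta'(Y_x)\langle\nabla F(W),x\rangle^2\big].$$
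The Jacobian of $S\mapsto W$ is $I-\theta xx^\top$, where $\theta=\gamma u^2\zeta'(Y_x)\in[0,1]$. Also $|(I-\theta xx^\top)z|^2\le|z|^2-\theta\langle z,x\rangle^2$ for all $z$. The induction hypothesis therefore gives
$$\operatorname{Var}F(W)\le K\,\mathbb E|\nabla F(W)|^2-104\,u^2J(x,u).\tag{A.4}$$

Next,
$$\partial_uM=2u\,\mathbb E\big[(1+\zeta(Y_x))\langle\nabla F(W),x\rangle\big].$$
The Cauchy–Schwarz inequality and (A.3) yield $(\partial_uM)^2\le104\,u^2J$. Because $M(x,0)$ does not depend on $x$,
$$\operatorname{Var}M(X_t,U_t)\le\mathbb E\int_0^1\big(\partial_uM(X_t,u)\big)^2du\le104\,\mathbb E\big[U_t^2J(X_t,U_t)\big].$$
Average (A.4) over $(X_t,U_t)$ and add this bound. The terms containing $J$ cancel, and the law of total variance proves (A.2).

Finally, put $a_t=\mathbb E[\tilde a_t\mid X_1,\dots,X_T]$. Then $a_t\ge\mathbb EU_t^2=1/3$. The lemma follows from (A.2) for linear $F$ and Jensen's inequality. ∎

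## Appendix B. Proof of Theorem 4.2

Let $e(k,m)$ be the expected minimum of $\|F_\sigma-F_{\nu_m}\|^2$ over probability measures $\sigma$ carried by $k$ iid points from $\nu$, drawn independently of the observations. Put $e=1$ if $k=0$ or $m=0$.

Clearly $e\le1$, and $e$ is nonincreasing in $k$. It is also nonincreasing in $m\le\infty$, by Jensen's inequality. Indeed, the minimum is a convex function of the target, an empirical measure is the average of those of its subsamples of a given size, and $\nu=\mathbb E\nu_m$.

Fix $T\ge1$, and put $J=\lceil\log_2T\rceil$ and $H=(J+1)^{d-1}$. We claim that
$$e(T,T)\le CH^2/T^2.\tag{B.1}$$

Take any points $z_1,\dots,z_T\in[0,1]^d$, sorted by their first coordinate. In each other coordinate, rank the points, breaking ties arbitrarily. Each rank belongs to $J+1$ dyadic blocks of $\{1,\dots,2^J\}$, and each initial segment is a disjoint union of at most $J+1$ blocks.

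Let $\varphi_t$ be the vector indexed by products of $d-1$ blocks, with entry $H^{-1/2}$ if the product contains the rank vector of $z_t$, and zero otherwise. For $d=1$, let $\varphi_t=1$. Then $|\varphi_t|=1$. For every $x$ there are an index $t(x)$ and a vector $v_x$ with $|v_x|\le H$ such that
$$1\{z_t\preceq x\}=1\{t\le t(x)\}\,\langle v_x,\varphi_t\rangle .$$

Let $B_t$ be iid Bernoulli variables of mean $1/3$, and apply Lemma 4.1 to $X_t=B_t\varphi_t$. The measures
$$\sigma=\sum_t(3a_t-1)B_t\delta_{z_t},\qquad\tau=\sum_t(1-B_t)\delta_{z_t}$$
are nonnegative, and $\sigma-\tau=3\sum_t(a_tB_t-\frac13)\delta_{z_t}$. Hence
$$\mathbb E\big(F_\sigma(x)-F_\tau(x)\big)^2\le9KH^2\qquad\text{for every }x .$$
At $x=(1,\dots,1)$ this controls the difference of the total masses $|\sigma|$ and $|\tau|$. If both measures are nonzero, then
$$\|F_{\sigma/|\sigma|}-F_{\tau/|\tau|}\|\le\frac{\|F_\sigma-F_\tau\|+\big||\sigma|-|\tau|\big|}{|\tau|}.$$
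If $\sigma=0\ne\tau$, the right side is at least one, so it still bounds the minimal error. Hoeffding's inequality gives $\mathbb P(|\tau|<T/2)\le e^{-T/18}$.

Now draw the points iid from $\nu$ before sorting. Given $|\tau|$, the two groups defined by the $B_t$ are independent samples from $\nu$. Thus
$$e(T,T)\le\mathbb E\,e(T-|\tau|,|\tau|)\le CH^2/T^2+e^{-T/18},$$
which proves (B.1).

To finish, accept each representative $q^k$ independently with probability $C_0^{-1}(d\nu/d\mu)(q^k)$. This gives a $\mathrm{Binomial}(p,1/C_0)$ number of iid points from $\nu$. That number is at least $T=\lceil p/(2C_0)\rceil$, except with probability at most $e^{-p/(8C_0)}$. Since $T\le p\le m$, the expected optimal value of (3.1) is at most
$$e(T,T)+e^{-p/(8C_0)}\le C_dC_0^2\rho_p^2 .\qquad∎$$

## Appendix C. Proof of Lemma 4.3

The first step is a resolvent argument of the type used in [14]. The second uses the matrix Khintchine inequality in the manner of Rudelson [15]. We need three standard inequalities, in which the $\varepsilon_i$ are independent random signs.

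- **Burkholder–Rosenthal** [16]. For martingale differences $d_i$ and $r\ge2$,
$$\mathbb E\Big|\sum d_i\Big|^r\le C_r\Big[\mathbb E\Big(\sum\mathbb E_{i-1}|d_i|^2\Big)^{r/2}+\sum\mathbb E|d_i|^r\Big].$$
- **Matrix Khintchine** [17]. For symmetric matrices $A_i$ and integers $r\ge1$,
$$\mathbb E\operatorname{tr}\Big(\sum\varepsilon_iA_i\Big)^{2r}\le C_r\operatorname{tr}\Big(\sum A_i^2\Big)^r .$$
- **Contraction** [18, Lemma 5]. If $\vartheta$ is $2$-Lipschitz, then for any function $c$ on any set of vectors $u$,
$$\mathbb E\sup_u\Big[c(u)+\sum\varepsilon_i\vartheta(u_i)\Big]\le\mathbb E\sup_u\Big[c(u)+2\sum\varepsilon_iu_i\Big].$$

The supremum in the lemma is at most $p$, so we may assume that $\delta$ is smaller than a constant depending on $B$. Extend the sequence to $N=4p$ iid vectors. Put $\epsilon=1/64$ and $r=56$. The hypotheses extend to complex unit vectors $f$ by Minkowski's inequality. In particular, $N\mathbb E|f^*\Phi_1|^2\le\epsilon$.

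**Step 1: the low spectral projection has a small diagonal.** Let $V$ be the operator with columns $\Phi_1,\dots,\Phi_N$, and let $G=V^*V$. For $z=x+\mathrm iy$ with $|x|\le\frac12$ and $0<y\le1$, put
$$T=V(G-z)^{-1}V^*=I+z(VV^*-z)^{-1},\qquad\gamma_i=\big((G-z)^{-1}\big)_{ii}.$$
Define $T_i$ in the same way with column $i$ removed. Write $\operatorname{Im}T=(T-T^*)/2\mathrm i$. Then $|\gamma_i|\le1/y$, $\|I-T_i\|\le2/y$, and $\operatorname{Im}T_i$ is positive semidefinite. Block inversion gives
$$\gamma_i=\frac1{1-z-\Phi_i^*T_i\Phi_i},\qquad T=\sum_i\gamma_i\Phi_i\Phi_i^*(I-T_i),\tag{C.1}$$
and
$$T-T_i=\gamma_i(I-T_i)\Phi_i\Phi_i^*(I-T_i).$$
Consequently, for unit vectors $f,f'$ and $j\in\{2,r\}$,
$$\mathbb E\big[\,|f^*(T-T_i)f'|^j\ \big|\ (\Phi_k)_{k\ne i}\big]\le C(\delta/y^3)^j/N.\tag{C.2}$$

The martingale differences of $f^*Tf$ are $(\mathbb E_i-\mathbb E_{i-1})f^*(T-T_i)f$. By (C.2) and the Burkholder–Rosenthal inequality,
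$$\|f^*(T-\mathbb ET)f\|_{L^r}\le C\delta/y^3 .$$
The same argument applies to $T_1$. With $\bar T=\mathbb ET_1$, (C.2) also gives $\|\mathbb ET-\bar T\|\le C\delta/y^3$.

Put $\bar\gamma=(1-z-\Phi_1^*\bar T\Phi_1)^{-1}$, so that $|\bar\gamma|\le1/y$. We have $\gamma_1-\bar\gamma=\gamma_1\bar\gamma\,\Phi_1^*(T_1-\bar T)\Phi_1$, and $T_1$ is independent of $\Phi_1$. Therefore
$$\mathbb E\big[|\gamma_1-\bar\gamma|^r\mid\Phi_1\big]^{1/r}\le C\delta/y^5.\tag{C.3}$$
By (C.1), $\mathbb ET=N\mathbb E[\gamma_1\Phi_1\Phi_1^*(I-T_1)]$. Replacing $\gamma_1$ by $\bar\gamma$ changes the matrix element between $f$ and $f'$ by at most
$$\big(N\mathbb E[|\gamma_1-\bar\gamma|^2|f^*\Phi_1|^2]\big)^{1/2}\big(N\mathbb E|\Phi_1^*(I-T_1)f'|^2\big)^{1/2}\le C\delta/y^6 .$$
Set $\Sigma=N\mathbb E[\bar\gamma\,\Phi_1\Phi_1^*]$ and $y_0=\delta^{1/7}$. For $y_0\le y\le1$ we have shown that
$$\bar T=\Sigma(I-\bar T)+E,\qquad\|E\|\le Cy_0\le\epsilon.\tag{C.4}$$

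Note that $\|\Sigma\|\le\epsilon\sup|\bar\gamma|$. At $y=1$, (C.4) gives $\|\bar T\|\le3\epsilon$. Whenever $\|\bar T\|\le\frac14$, we have $|\bar\gamma|\le4$ and $\|\Sigma\|\le4\epsilon$, and (C.4) improves the bound to $\|\bar T\|\le6\epsilon<\frac14$. By continuity in $y$, these bounds hold down to $y=y_0$. Fix this value of $y$.

By (C.4), $\bar T$ is within $Cy_0$ of $I-(I+\Sigma)^{-1}$. The imaginary part of the latter operator is $(I+\Sigma)^{-1}(\operatorname{Im}\Sigma)(I+\Sigma^*)^{-1}$. Moreover,
$$0\le\operatorname{Im}\bar\gamma\le16\big(y_0+\|\operatorname{Im}\bar T\|\big).$$
It follows that
$$\|\operatorname{Im}\bar T\|\le2\|\operatorname{Im}\Sigma\|+Cy_0\le32\epsilon\big(y_0+\|\operatorname{Im}\bar T\|\big)+Cy_0 .$$
Since $32\epsilon=\frac12$, we obtain $\operatorname{Im}\bar\gamma\le Cy_0$. Then (C.3) gives $\|\operatorname{Im}\gamma_1\|_{L^r}\le Cy_0$, uniformly in $|x|\le\frac12$.

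Let $\Pi$ be the spectral projection of $G$ for $[0,\frac14)$. For $t$ in this interval,
$$\int_{-1/2}^{1/2}\operatorname{Im}(t-x-\mathrm iy_0)^{-1}\,dx\ge2\arctan\tfrac14 .$$
Hence $\Pi_{11}\le C\int_{-1/2}^{1/2}\operatorname{Im}\gamma_1\,dx$. By Minkowski's inequality and symmetry,
$$\mathbb E\,\Pi_{jj}^{\,r}\le Cy_0^r=C\delta^8\qquad\text{for all }j.\tag{C.5}$$

**Step 2: a random half has few small eigenvalues.** Group the indices in pairs $(i+,i-)$, and select one index from each pair according to an independent sign $\varepsilon_i$. Let $R$ be the coordinate projection onto the selected indices, and let $\pi_j$ be the $j$th column of $\Pi$. Then
$$\Pi R\Pi=\tfrac12(\Pi+X),\qquad X=\sum_i\varepsilon_iA_i,\qquad A_i=\pi_{i+}\pi_{i+}^\top-\pi_{i-}\pi_{i-}^\top .$$
In the semidefinite order, $\sum_iA_i^2\le2\,\Pi\operatorname{diag}(\Pi_{jj})\,\Pi$. The matrix Khintchine inequality and (C.5) give
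$$\mathbb E\operatorname{tr}X^{2r}\le C\sum_j\mathbb E\,\Pi_{jj}^{\,r}\le Cp\delta^8 .$$
Thus the expected number of eigenvalues of $X$ above $\frac12$ is at most $Cp\delta^8$. The same bound follows for the eigenvalues above $\frac34$ of $\Pi R\Pi$, and hence of $R\Pi R$.

Restrict the inequality $G\ge\frac14(I-\Pi)$ to the selected indices. The selected vectors are iid. We conclude that the Gram matrix $G'$ of $2p$ iid vectors has, in expectation, at most $Cp\delta^8$ eigenvalues below $\frac1{16}$. Let $\Pi'$ be the corresponding spectral projection.

**Step 3: a second halving.** Pair these $2p$ indices and select $p$ of them with new signs $\varepsilon_i$. Let $v\in[0,1]^{2p}$ vanish outside the selected indices. Put $u=\Pi'v$ and $\vartheta(t)=\min(t^2,1)$. Then $|u|\le|v|$ and $|v-u|^2\le16\,v^\top G'v$.

The function $\sqrt\vartheta$ is $1$-Lipschitz. At selected indices this gives $\vartheta(u_j)\ge\frac12v_j^2-(v_j-u_j)^2$. At the other indices, $\vartheta(u_j)\le(v_j-u_j)^2$. Summing, we obtain
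$$\tfrac14|v|^2-16\,v^\top G'v\le\sup_{u\in\operatorname{ran}\Pi'}\Big[\sum_i\varepsilon_i\big(\vartheta(u_{i+})-\vartheta(u_{i-})\big)-\tfrac14|u|^2\Big].$$
Split the supremum into two, each with penalty $\frac18|u|^2$. By contraction and symmetry of the signs, their conditional expectations are at most
$$\mathbb E_\varepsilon\sup_{u\in\operatorname{ran}\Pi'}\Big[2\sum_i\varepsilon_iu_{i\pm}-\tfrac18|u|^2\Big]=8\sum_i\Pi'_{i\pm,i\pm}.$$
The sum of the two bounds is $8\operatorname{rank}\Pi'$, whose expectation is at most $Cp\delta^8$. The $p$ selected vectors are iid, so the lemma follows. ∎

## Appendix D. Proof of Theorem 4.4

We use boxes of equal volume and all dyadic shapes, as in Roth's method [19]. We also discard nonnegative off-diagonal terms, as in [20].

Put $v_k=\chi(q^k)w_k$. Let $x_k=q^k$ if $q^k\in\operatorname{supp}\chi$, and otherwise let $x_k$ be an independent uniform point of the cube. The $x_k$ are iid. Choose $\kappa$ that bounds both their density and the density of $\chi\nu$. Set
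$$\sigma=\sum_kv_k\delta_{x_k}=\chi\nu_w,\qquad\eta=\sigma-\chi\nu .$$

Let $\mathcal L=\{\ell\in\mathbb N_0^d:\sum_j\ell_j=L\}$ and $H=|\mathcal L|$. Take the least $L$ with $2^LH\ge C_1p$, where $C_1=C_1(d,\kappa)$ is fixed in Step 3. Then $2^LH\asymp p$ and $H\asymp(\log p)^{d-1}$.

For a bounded, compactly supported $f:\mathbb R\to\mathbb R$ and a signed measure $\tau$, define
$$f_\ell(x)=\prod_{j=1}^d f(2^{\ell_j}x_j),\qquad\mathcal N_f(\tau)^2=\frac{2^L}H\sum_{\ell\in\mathcal L}\|f_\ell*\tau\|_{L^2(\mathbb R^d)}^2 .$$
This is a Hilbertian seminorm, and $\mathcal N_f(\delta_x)=\|f\|_2^d$.

**Step 1: the residual.** For smooth $f$, the sum $\sum_{j\ge0}(1+\xi^2)4^{-j}|\hat f(2^{-j}\xi)|^2$ is bounded in $\xi\in\mathbb R$. Take the product over coordinates and use Plancherel's theorem. This gives
$$\mathcal N_f(\tau)^2\le C\frac{2^L}H\|\tau\|_{(-1)}^2\le\frac C{p\rho_p^2}\|\tau\|_{(-1)}^2 .$$
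Apply it to $\tau=\chi(\nu_w-\nu_m)$, using (4.1) and Theorem 4.2. By independence of the observations, we also have $\mathbb E\,\mathcal N_f(\chi(\nu_m-\nu))^2\le\|f\|_2^{2d}/m$. Since $m\ge p$,
$$\mathbb E\,\mathcal N_f(\eta)^2\le C/p.\tag{D.1}$$

Fix $\phi,\psi\in C_c^\infty(\mathbb R)$ as follows. The function $\phi$ satisfies $\phi\ge\iota:=1_{[0,1]}$. The function $\psi$ is supported in $[0,1]$, with $\int\psi=0$ and $\int\psi^2=1$.

**Step 2: large weights.** Put $b=2\kappa\|\phi\|_1^d\,2^{-L}\asymp H/p$, so that $\phi_\ell*(\chi\nu)\le b/2$. Write $v=v'+v''$, where $v'$ retains the entries larger than $b$. Split $\sigma=\sigma'+\sigma''$ accordingly.

Wherever $\iota_\ell*\sigma'$ is nonzero, it exceeds $b$. At such points,
$$\phi_\ell*\eta\ge\iota_\ell*\sigma'-b/2\ge\tfrac12\,\iota_\ell*\sigma' .$$
Therefore $\mathcal N_\iota(\sigma')\le2\mathcal N_\phi(\eta)$. Positivity of the weights gives $|v'|\le\mathcal N_\iota(\sigma')$ and $\mathcal N_\psi(\sigma')\le\|\psi\|_\infty^d\,\mathcal N_\iota(\sigma')$. By (D.1),
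$$\mathbb E|v'|^2+\mathbb E\,\mathcal N_\psi(\sigma')^2\le C/p.\tag{D.2}$$

**Step 3: the hypotheses of Lemma 4.3.** The vectors
$$\Phi(x)=(2^L/H)^{1/2}\big(\psi_\ell(\cdot-x)\big)_{\ell\in\mathcal L}\in L^2(\mathbb R^d)^H$$
have norm one, and $\mathcal N_\psi(\tau)=\|\int\Phi\,d\tau\|$. Because $\hat\psi(0)=0$, the sum $\sum_{j\ge0}|\hat\psi(2^{-j}\xi)|^2$ is bounded. Hence $\sum_{\ell\in\mathcal L}|\hat\psi_\ell|^2\le C4^{-L}$, and every $\varrho\in L^2(\mathbb R^d)$ satisfies
$$\mathcal N_\psi(\varrho\,dx)^2\le\frac C{2^LH}\|\varrho\|_2^2,\tag{D.3}$$
with $C$ depending only on $d$ and $\psi$. By duality, every unit vector $f$ of the Hilbert space satisfies $p\,\mathbb E\langle f,\Phi(x_1)\rangle^2\le C\kappa/C_1$. Choose $C_1\ge1$ so that this is at most $1/256$.

For higher moments, write $\langle\Phi(x),\Phi(x')\rangle=\Gamma(x-x')$. Then
$$|\Gamma|\le\frac1H\sum_{\ell\in\mathcal L}1_{R_\ell},\qquad R_\ell=\prod_j[-2^{-\ell_j},2^{-\ell_j}].$$
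Suppose that the componentwise maximum of $\ell^1,\dots,\ell^r\in\mathcal L$ has coordinate sum $L+t$. Then $\bigcap_iR_{\ell^i}$ has volume $2^{d-L-t}$, and each $\ell^i$ differs from $\ell^1$ by at most $t$ in each coordinate. There are at most $H(2t+1)^{d(r-1)}$ such tuples. Summing over $t\ge0$ gives
$$\|\Gamma\|_r^r\le C_rH^{1-r}2^{-L}\le C_rH^{2-r}/p .$$
By Young's inequality, $\mathcal N_\psi(\varrho\,dx)^2\le\|\Gamma\|_r\|\varrho\|_{2r/(2r-1)}^2$. Duality now yields
$$p\,\mathbb E\langle f,\Phi(x_1)\rangle^{2r}\le p\kappa\|\Gamma\|_r^r\le C_rH^{2-r}.$$
For $r\ge3$, this is at most $C_rH^{-r/4}$. For $r=2$, the Cauchy–Schwarz inequality between the cases $r=1$ and $r=3$ gives $CH^{-1/2}$. Thus Lemma 4.3 applies with $\delta=H^{-1/4}$.

**Step 4: small weights.** The estimate in Lemma 4.3 is uniform over $[0,1]^p$, so it applies to the random vector $v''/b$. It gives
$$\mathbb E|v''|^2\le64\,\mathbb E\,\mathcal N_\psi(\sigma'')^2+Cb^2pH^{-2}.$$
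The last term is at most $C/p$. The first is also at most $C/p$, by (D.1)–(D.3) and the identity $\sigma''=\eta+\chi\nu-\sigma'$. Adding (D.2) completes the proof. ∎

## Appendix E. Proof of Proposition 4.5

By the strong law of large numbers, the inner limit is
$$\sum_kw_k\,P_{\rm init}\big(A\mid Q^{-1}(\mathcal C^k)\big)=\mu(r_pg_A).$$

The weights $\nu(\mathcal C^k)$ are feasible in (3.1), and their objective value tends to zero with the cell diameters. Thus $\|F_{\nu_w}-F_\nu\|\to0$. Since $\nu$ gives no mass to the boundary of the cube, (4.1) implies that $\nu_w\to\nu$ weakly. The cells shrink, so $r_p\mu\to\nu$ weakly as well.

Suppose that $(r_p)$ is uniformly integrable. By Lusin's theorem, $g_A$ agrees with a continuous $[0,1]$-valued function outside a set of arbitrarily small $\mu$-measure. This set has uniformly small measure under $\nu$ and all the $r_p\mu$. Hence $\mu(r_pg_A)\to\nu(g_A)$.

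Conversely, taking $A=Q^{-1}(B)$ shows that $\int_Br_p\,d\mu$ converges for every Borel set $B$. The Vitali–Hahn–Saks theorem then gives uniform integrability. ∎

## Appendix F. Proof of Theorem 4.6

Part (i) follows from Theorem 4.2 and the bound $\mathbb E\|F_{\nu_m}-F_\nu\|^2\le1/(4m)$.

For the other parts, let $\chi$ be a cutoff as in Theorem 4.4. Put $v_k=\chi(q^k)w_k$ and $g=g_A$. Let $\alpha_k$ be the fraction of the parameter samples in bin $k$ that lie in $A$. Then $\widehat P(A)-P_{\rm up}(A)=E_0+\dots+E_4$, where
$$E_0=\sum_k(w_k-v_k)\alpha_k-\nu\big((1-\chi)g\big),$$
$$E_1=\sum_kv_k(\alpha_k-\bar g_k),\qquad E_2=\sum_kv_k\big(\bar g_k-g(q^k)\big),$$
$$E_3=(\nu_w-\nu_m)(\chi g),\qquad E_4=(\nu_m-\nu)(\chi g).$$

Theorem 4.4 gives $\mathbb E|v|^2\le C/p$. Given the outputs and observations, the variables $1_A(\lambda^i)$ are independent with means $g(q^i)$. Therefore
$$\mathbb EE_1^2\le\mathbb E\sum_k\frac{v_k^2}{4n_k}\le\frac C{p\,n_{\min}}.$$
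The Cauchy–Schwarz inequality gives $\mathbb E|E_2|\le C\beta(A)$ and $\mathbb E|E_4|\le m^{-1/2}$. For $h\in C_c^\infty$, it also gives
$$\mathbb E\,\nu_w(\chi|g-h|)\le\big(\mathbb E|v|^2\big)^{1/2}\sqrt p\,\|g-h\|_{L^2(\mu)}\le C\|g-h\|_{L^2(\mu)}.$$
Furthermore, $\mathbb E\,\nu_m(|g-h|)\le C_0\|g-h\|_{L^2(\mu)}$. By (4.1) and Theorem 4.2, $\mathbb E|(\nu_w-\nu_m)(\chi h)|\le C\rho_p\|h\|_{(1)}$. Taking the infimum over $h$ shows that $\mathbb E|E_3|\le C\omega_A(\rho_p)$. Altogether,
$$\mathbb E\big|\widehat P(A)-P_{\rm up}(A)\big|\le\mathbb E|E_0|+C_\chi\Big(\frac1{\sqrt{p\,n_{\min}}}+\frac1{\sqrt m}+\beta(A)+\omega_A(\rho_p)\Big).\tag{F.1}$$

For part (iii), choose $\chi=1$ on $[0,a]^d$. Then $E_0=0$, and (F.1) is the required bound.

For part (ii), we first show that $\beta(A)\to0$ uniformly in $n$. Given the representatives and the bin memberships, each output in bin $k$ other than $q^k$ has law $\mu(\cdot\mid\mathcal C^k)$, where $\mathcal C^k$ is the Voronoi cell. By Jensen's inequality, for every $t>0$,
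$$\beta(A)^2\le\mathbb E\sum_k\frac1{p\,\mu(\mathcal C^k)}\int_{\mathcal C^k}\big(g-g(q^k)\big)^2d\mu\le\frac1t\,\mathbb E|g(q)-g(q_*)|+\mathbb P\big(p\,\mu(\mathcal C^1)<t\big).$$
Here $q\sim\mu$ is independent of the representatives, and $q_*$ is the representative nearest to $q$. Stone's nearest-neighbor lemma [21, Lemma 5.4] states that $\mathbb E|g(q)-g(q_*)|\to0$ for every $\mu$-integrable $g$.

To bound the last probability, condition on $q^1$. It is almost surely a Lebesgue point at which $\pi_{\rm pred}$ is positive. Fix $s>2^dt$, and take a ball centered at $q^1$ with $\mu$-measure $s/p$. With probability at least $1-s$, this ball contains no other representative. In that case $\mathcal C^1$ contains the concentric ball of half the radius, whose measure is $(2^{-d}+o(1))s/p$. By the reverse Fatou lemma,
$$\limsup_{p\to\infty}\mathbb P\big(p\,\mu(\mathcal C^1)<t\big)\le2^dt .$$
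Letting $t\to0$ proves that $\sup_{n\ge p}\beta(A)\to0$.

Finally, $|E_0|\le\nu_w(1-\chi)+\nu(1-\chi)$. Apply (4.1) with $h=1$ on $\operatorname{supp}\chi$, and use Theorem 4.2. This gives
$$\mathbb E|E_0|\le2\nu(1-\chi)+C_\chi\rho_p .$$
Now (F.1) with $n_{\min}=1$ yields
$$\limsup_{p\to\infty}\ \sup_{n,m\ge p}\mathbb E\big|\widehat P(A)-P_{\rm up}(A)\big|\le2\nu(1-\chi).$$
By Assumption 2.2, the points of $(-\infty,1)^d$ near which $\pi_{\rm pred}$ is essentially bounded form an open set of full $\nu$-measure. Any cutoff supported in this set is admissible, and such cutoffs make the right side arbitrarily small. ∎
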